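# The price of adaptation in density deconvolution: arbitrary error laws under a known envelope

Claude

*Autonomous unpublished manuscript*

A density $g$ of unknown Sobolev smoothness is to be estimated in $L^2$ from a sample with density $q*g$. For densities lying under a known regular integrable envelope, and for an arbitrary known error law $q$, one wavelet estimator is shown to adapt as well as any estimator can, up to constants that do not depend on $q$. The cost of adaptation is a two-point modulus of continuity. It increases the minimax risk by at most a factor of order $\ln n$, and this factor can occur. For bounded error densities whose characteristic function has a polynomial lower bound and a bounded logarithmic derivative, no envelope is needed, the estimator is explicit, and a necessary and sufficient condition for adaptation without loss is obtained.

*AMS subject classifications.* Primary 62G07; secondary 62C20, 62G20.

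*Key words and phrases.* Deconvolution, adaptive estimation, Meyer wavelet, modulus of continuity, reverse hypercontractivity.

## 1. Introduction

Suppose that the available data are

$$X_i=\theta_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where all the variables on the right are independent, the $\theta_i$ have an unknown density $g$, and the $\varepsilon_i$ have a known distribution $q$. The observations then have density $p=q*g$. We wish to recover $g$ with small mean integrated squared error (MISE) without knowing its smoothness.

Pensky and Vidakovic (1999) solved this problem by thresholding whole levels of a Meyer wavelet expansion. Their main result, Theorem 2, assumes that the Fourier transform of $q$ satisfies

$$|\tilde q(\omega)|\ge A_0(1+\omega^2)^{-\gamma/2}, \tag{1.2}$$

together with a flatness condition involving the wavelet $\psi$,

$$\sup_j\frac{\Delta_4(j)}{\Delta_2^2(j)}<\infty,\qquad \Delta_k(j)=\int|\tilde\psi(\omega)|^k|\tilde q(2^j\omega)|^{-k}\,d\omega. \tag{1.3}$$

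It gives the rate $n^{-2\alpha/(2\alpha+2\gamma+1)}$ on every ball of the Sobolev space $H^\alpha$. This rate is minimax when $\tilde q$ decays regularly with exponent $\gamma$ [see Fan (1993)].

The theory has since grown in several directions. Comte, Rozenholc and Taupin (2006) treated polynomial and exponential decay of $\tilde q$ by model selection. Butucea and Tsybakov (2008) found exact constants for supersmooth densities. Besov classes and $L^p$ losses were studied by Fan and Koo (2002) and Lepski and Willer (2019). Characteristic functions with structured zeros were considered by Hall and Meister (2007), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). In these works, optimality is established by computing a rate for a prescribed shape of $\tilde q$. That approach leaves open how well one can adapt for a general error law, for which the minimax rate itself may be unknown.

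The present paper answers this question for densities lying under a known envelope, such as one of order $(1+|\theta|)^{-s}$ with $s>1$. *No assumption is made on $q$.* It may have atoms or heavy tails, and $\tilde q$ may oscillate or vanish in any manner. Theorem 1 determines, up to constants uniform in $q$, the best risk that an adaptive estimator can have on Sobolev balls above a fixed radius, and attains it on all these balls simultaneously.

For unrestricted Sobolev balls we obtain an explicit answer when $q$ has a bounded density, (1.2) holds and $\tilde q'/\tilde q$ is bounded. Theorem 3 shows that adaptation without loss is then possible if and only if, for some constant $C$,

$$\ln T\,\max_{|\omega|\le T}|\tilde q(\omega)|^{-2}\le C\int_{-CT}^{CT}|\tilde q(\omega)|^{-2}\,d\omega,\qquad T\ge2. \tag{1.4}$$

Condition (1.4) is the sharp replacement for (1.3) in this setting. It can fail even when $\tilde q$ is positive and lies between two powers of $|\omega|$. An unavoidable logarithmic loss in $L^2$ was known for exponentially ill-posed Gaussian sequence models with analytic classes [Tsybakov (2000), Cavalier, Golubev, Lepski and Tsybakov (2004)]. Here it appears on the Sobolev scale with polynomially decaying $\tilde q$.

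Moduli of continuity are known to govern the estimation of a *single linear functional*, both minimax and adaptive [Donoho and Liu (1991), Cai and Low (2005)]. They do not determine the minimax MISE. The main new step is to show that they nevertheless determine the additional cost of adaptation. We turn an estimator that succeeds with probability $1/2$ into a list of candidates that almost certainly contains a good one, and then choose among the candidates by tests. The first part uses reverse hypercontractivity [Mossel, Oleszkiewicz and Sen (2013)], in the spirit of converse arguments in coding theory [Ahlswede and Dueck (1976), Liu, van Handel and Verdú (2020)]. The tests are those of Birgé (1984) and Le Cam (1986). We also use the selection rule of Lepski (1991) and the constrained risk argument of Brown and Low (1996).

Section 2 constructs the estimator and Section 3 describes its risk. Section 4 treats Sobolev balls without an envelope. Examples and a discussion follow in Sections 5 and 6. The proofs are collected in the Appendix.

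## 2. A wavelet estimator for an arbitrary error law

We write $\tilde f(\omega)=\int e^{-i\omega x}f(x)\,dx$ and call the support of $\tilde f$ the spectrum of $f$. The $L^2$ norm is $\|\cdot\|$, and

$$\|f\|_\alpha^2=\int|\tilde f(\omega)|^2(1+\omega^2)^\alpha\,d\omega,\qquad \mathrm{MISE}_g(\hat g)=\mathbf E_g\|\hat g-g\|^2.$$

For $\alpha>0$, let $\mathscr S_\alpha(A)$ be the set of densities with $\|g\|_\alpha\le A$. Estimators may use auxiliary randomization; averaging over it never increases the MISE. Throughout, $n\ge2$.

Let $\varphi$ be a real Meyer scaling function. For $m\ge0$, let $P_m$ be the orthogonal projection onto the span of the functions $\varphi_{m,k}=2^{m/2}\varphi(2^m\cdot-k)$, $k\in\mathbf Z$. Put $T_m=2^m4\pi/3$. The ranges of the $P_m$ are nested. The range of $P_m$ consists of functions with spectrum in $[-T_m,T_m]$ and contains all those with spectrum in $[-T_m/2,T_m/2]$. Hence

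$$\|f-P_mf\|\le2^{-m\alpha}\|f\|_\alpha. \tag{2.1}$$

Fix a positive density $g_0$ with compact spectrum such that, for some $C_0$ and $s$,

$$g_0(x+y)\le C_0(1+|y|)^sg_0(x),\qquad x,y\in\mathbf R. \tag{2.2}$$

Convolution with a band-limited Schwartz density produces such a $g_0$ of the same order as $(1+|x|)^{-s}$, $s>1$, or as $(1+|x|)^{-1}\ln^{-2}(e+|x|)$. Fix $M\ge2$ and put

$$\mathscr D=\{g:\ g\text{ is a density},\ g\le Mg_0\},\qquad \mathscr D_\alpha(A)=\mathscr D\cap\mathscr S_\alpha(A),\qquad p_0=q*g_0.$$

The envelope $Mg_0$ is known, while $\alpha$ and $A$ are not.

Let $n_1=\lfloor n/2\rfloor$. Denote by $v_m$ the infimum of all $r$ for which some estimator $F$, based on $n_1$ observations, satisfies

$$\inf_{g\in\mathscr D}\mathbf P_g\big(\|F-P_mg\|\le r\big)\ge1/2. \tag{2.3}$$

Choose $F_m$ satisfying (2.3) with $r=v_m+1/n$. By rounding to a countable net, we may assume that it takes countably many values. Define also

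$$w_m(t)=\sup\Big\{\|P_m(g-g')\|:\ g,g'\in\mathscr D,\ \int\big(\sqrt{q*g}-\sqrt{q*g'}\big)^2\le t\Big\},$$

$$e_m=(M+1)(v_m+1/n),\qquad W_m(x)=3e_m+w_m(18x/n). \tag{2.4}$$

None of these objects depends on $\alpha$ or $A$. The first two steps below define an estimator $\hat f_{m,x}$ of $P_mg$ for each $m\ge0$ and $x\ge1$.

*Step 1: a list of candidates.* Put $\lambda=1/(M+1)$. Independently for $i\le n_1$, let $Y_i=X_i$ with probability $\lambda$, and otherwise draw $Y_i$ from $p_0$. Compute the candidate

$$z=\lambda^{-1}\big[F_m(Y_1,\dots,Y_{n_1})-(1-\lambda)P_mg_0\big].$$

Repeat this $N=\lceil xe^x\rceil$ times, with the same observations and fresh randomization.

*Step 2: tests.* Associate with a candidate $z$ the convex set

$$\mathscr C(z)=\{q*g:\ g\in\mathscr D,\ \|P_mg-z\|\le e_m\},$$

and discard $z$ if this set is empty. Whenever two candidates satisfy $\|z-z'\|>2e_m+w_m(18x/n)$, test $\mathscr C(z)$ against $\mathscr C(z')$ on $X_{n_1+1},\dots,X_{2n_1}$, using the test of Lemma 1. Let $\hat f_{m,x}$ be the first candidate that loses no test, or zero if there is none.

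*Step 3: the resolution level.* Choose a number $\rho\ge1/n$, the risk below which no improvement is sought. Put

$$\delta_j=2^j\sqrt\rho,\qquad x_j=2(j+1),\qquad D=M\|g_0\|,\qquad J=\min\{j\ge0:\delta_j\ge D\}.$$

For $j<J$, let $m_j$ be the largest $m\in\{0,\dots,n\}$ with $W_m(x_j)\le\delta_j$, and set

$$f_j=\hat f_{m_j,x_j}+g_0-P_{m_j}g_0.$$

If there is no such $m$, or if $j=J$, set $f_j=g_0$. The estimator is

$$\hat g_{n,\rho}=f_{\hat\jmath},\qquad \hat\jmath=\min\{j\le J:\ \|f_j-f_{j'}\|\le4\delta_{j'}\text{ for all }j<j'\le J\}. \tag{2.5}$$

## 3. Risk of the estimator and its optimality

Put $A_\alpha=2\|g_0\|_\alpha$ and $\chi^2(p,p')=\int(p-p')^2/p'$. The result involves the minimax risk and a modulus of continuity:

$$R_n(\alpha)=\inf_{\hat g}\sup_{g\in\mathscr D_\alpha(A_\alpha)}\mathrm{MISE}_g(\hat g),$$

$$\Omega_\alpha(t)=\sup\{\|g-g_0\|^2:\ g\in\mathscr D_\alpha(A_\alpha),\ \chi^2(q*g,p_0)\le t\}.$$

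Let

$$\Psi_n(\alpha,\rho)=\rho+R_n(\alpha)+\Omega_\alpha\!\left(\frac1n\ln\Big(e+\frac{R_n(\alpha)}{\rho}\Big)\right). \tag{3.1}$$

**THEOREM 1.** *Let $q$ be any probability distribution on $\mathbf R$, let $g_0$ and $M$ be as in Section 2, and let $\rho\ge1/n$.*

(i) *For all $\alpha>0$ and $A>0$,*

$$\sup_{g\in\mathscr D_\alpha(A)}\mathrm{MISE}_g(\hat g_{n,\rho})\le C\,\Psi_n(\alpha,\rho), \tag{3.2}$$

*where $C$ depends only on $\alpha$, $A$, $M$ and $g_0$. Moreover, $\mathrm{MISE}_{g_0}(\hat g_{n,\rho})$ is at most an absolute constant times $\rho$.*

(ii) *If an estimator $g_n^*$ satisfies $\mathrm{MISE}_{g_0}(g_n^*)\le C_*\rho$, then for all $\alpha>0$ and $A\ge A_\alpha$,*

$$\rho+\sup_{g\in\mathscr D_\alpha(A)}\mathrm{MISE}_g(g_n^*)\ge c\,\Psi_n(\alpha,\rho), \tag{3.3}$$

*where $c>0$ depends only on $C_*$.*

Call a sequence of estimators *rate optimal* on a class if its maximal MISE is of the order of the minimax MISE on that class.

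**COROLLARY 1.** *Let $q$ be arbitrary, and consider the classes $\mathscr D_\alpha(A)$ with $A\ge A_\alpha$.*

(i) *The minimax MISE on $\mathscr D_\alpha(A)$ is of order $R_n(\alpha)$. The estimator $\hat g_{n,1/n}$ has maximal MISE $O(R_n(\alpha)\ln n)$ on every one of these classes.*

(ii) *Fix $\alpha_1>0$ and take $\rho=\max\{R_n(\alpha_1),1/n\}$. If $g_n^*$ is rate optimal on $\mathscr D_{\alpha_1}(A_{\alpha_1})$, then on every class with $\alpha\le\alpha_1$ the maximal MISE of $\hat g_{n,\rho}$ is at most a constant times that of $g_n^*$.*

(iii) *An estimator that is rate optimal on all the classes with $\alpha\le\alpha_1$ exists if and only if*

$$\Omega_\alpha\!\left(\frac1n\ln\Big(e+\frac{R_n(\alpha)}{R_n(\alpha_1)}\Big)\right)=O\big(R_n(\alpha)\big)\qquad\text{for every }\alpha\le\alpha_1. \tag{3.4}$$

*In that case the estimator in* (ii) *is one.*

Formula (3.1) can be understood as follows. To keep the risk near $\rho$ at smooth densities, an estimator may commit errors of squared size $R_n(\alpha)$ there only with probability about $\rho/R_n(\alpha)$. Thus adaptation requires failure probabilities $e^{-x}$ with $x$ of order $\ln(R_n(\alpha)/\rho)$. The usual device, a median over $x$ subsamples, replaces $n$ by $n/x$ in the whole risk, and so loses a power of $\ln n$ even for Laplace errors. Steps 1 and 2 make this replacement only inside the modulus, where it is unavoidable.

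## 4. Estimation without an envelope

When $\tilde q$ has no real zeros, Steps 1 and 2 can be replaced by the linear wavelet estimator of Pensky and Vidakovic (1999),

$$\hat g_m=\sum_k\Big[n^{-1}\sum_{i=1}^nu_{m,k}(X_i)\Big]\varphi_{m,k},\qquad \tilde u_{m,k}(\omega)=\tilde\varphi_{m,k}(\omega)/\tilde q(-\omega). \tag{4.1}$$

Let $\|q\|_\infty$ be the essential supremum of the density of $q$, or infinity if there is no density. Put

$$V(T)=\int_{-T}^T|\tilde q|^{-2},\qquad U(T)=\max_{[-T,T]}|\tilde q|^{-2},\qquad \tau(T)=\min\big\{\|q\|_\infty U(T),\ \sqrt{U(T)V(T)}\,\ln n\big\}.$$

Let $\hat g_n^{(E)}$ be the output of Step 3 with $\rho=1/n$, $D=n$, $\hat f_{m,x}=\hat g_m$, with $g_0$ replaced by zero, and with

$$W_m(x)=3\Big(1+\frac{x}{\sqrt n}\Big)\sqrt{\frac{V(T_m)}n}+3\sqrt{\frac{x\,\tau(T_m)}n}. \tag{4.2}$$

This estimator depends only on $q$ and the data.

**THEOREM 2.** *Suppose that $\tilde q$ has no real zeros. For every density with $\|g\|\le\ln n$,*

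$$\mathrm{MISE}_g(\hat g_n^{(E)})\le C\min_{0\le m\le n}\Big\{\|g-P_mg\|^2+\frac{V(T_m)+\tau(T_m)\ln n}{n}\Big\}, \tag{4.3}$$

*with an absolute constant $C$. In particular,* (1.2) *alone gives the rate $n^{-2\alpha/(2\alpha+2\gamma+1)}$ on every $\mathscr S_\alpha(A)$.*

Oracle inequalities of this general kind are familiar [see Cavalier and Golubev (2006), Comte, Rozenholc and Taupin (2006)]. The point of the next theorem is that the logarithmic term in (4.3) is necessary. Assume that

$$\tilde q\text{ is locally Lipschitz and }|\tilde q'|\le B|\tilde q|\text{ almost everywhere}. \tag{4.4}$$

A bounded logarithmic derivative is also assumed in the lower bounds of Lepski and Willer (2017). It allows $|\tilde q|$ to be very irregular on long intervals. Define

$$r_n(\alpha)=\inf_{T\ge1}\Big\{T^{-2\alpha}+\frac{V(T)}n\Big\},\qquad r_n^*(\alpha)=\inf_{T\ge1}\Big\{T^{-2\alpha}+\frac{V(T)+U(T)\ln n}n\Big\}.$$

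**THEOREM 3.** *Let $q$ have a bounded density and satisfy* (1.2) *and* (4.4). *Let $\alpha,A>0$.*

(i) *The minimax MISE on $\mathscr S_\alpha(A)$ is of order $r_n(\alpha)$, and the maximal MISE of $\hat g_n^{(E)}$ is $O(r_n^*(\alpha))$.*

(ii) *Suppose that an estimator has maximal MISE at most $n^{o(1)}r_n(\alpha')$ on some $\mathscr S_{\alpha'}(A')$ with $\alpha'>(2\gamma+1)\alpha$. Then its maximal MISE on $\mathscr S_\alpha(A)$ is at least $c\,r_n^*(\alpha)$ for some $c>0$ and all large $n$.*

(iii) *An estimator that is rate optimal on all Sobolev balls exists if and only if* (1.4) *holds. In that case $\hat g_n^{(E)}$ is one.*

To compare (1.3) with (1.4), take a large $\omega$ and a level $j$ with $|\tilde\psi(2^{-j}\omega)|^2\ge1/2$. Under (4.4),

$$\Delta_4(j)\ge c2^{-j}|\tilde q(\omega)|^{-4},\qquad \Delta_2(j)\le2^{-j}V(4\omega).$$

Hence (1.3) forces $\sqrt\omega\,|\tilde q(\omega)|^{-2}\le CV(4\omega)$. The necessary and sufficient condition has a logarithm in place of the square root.

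## 5. Examples

In this section $g_0$ is of order $(1+x^2)^{-1}$.

**EXAMPLE 1.** This example shows that Theorem 1 can be applied without knowing a minimax estimator. Let $q$ be uniform on $[-1,1]$, so that $\tilde q(\omega)=\sin\omega/\omega$ and $p_0\le C(1+x^2)^{-1}$.

Let $h=g-g_0$, where $g$ is admissible in the definition of $\Omega_\alpha(t)$. By Plancherel's identity, $F=\tilde q\tilde h$ satisfies $\|F\|^2+\|F'\|^2\le Ct$. For $k\ne0$ we have $F(k\pi)=0$, and $|\tilde q(\omega)|\ge c|\omega-k\pi|/|k|$ when $|\omega-k\pi|\le\pi/2$. Hardy's inequality on these intervals gives $\int_{-T}^T|\tilde h|^2\le CT^2t$ for $T\ge1$. Therefore $\|h\|^2\le C(T^2t+T^{-2\alpha})$, and $\Omega_\alpha(t)\le Ct^{\alpha/(\alpha+1)}$.

Lemma 8 with $\sigma_k=ck$ gives $R_n(\alpha)\ge cn^{-2\alpha/(2\alpha+3)}$. Thus $\Omega_\alpha(\ln n/n)=o(R_n(\alpha))$, and $\hat g_{n,1/n}$ is rate optimal on $\mathscr D_\alpha(A)$ for all $\alpha>0$ and $A\ge A_\alpha$.

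**EXAMPLE 2.** Let $q_0$ be the equal mixture of the standard Laplace and Cauchy densities. Take a sequence with $\omega_{k+1}\ge2\omega_k$ and $\omega_1$ large, and put

$$\tilde q(\omega)=\tilde q_0(\omega)\exp\Big\{-\sum_k\big(\ln\omega_k-\big||\omega|-\omega_k\big|\big)_+\Big\}.$$

The function $d=\tilde q_0-\tilde q$ is even, continuous and piecewise smooth, and $d(0)=0$. Its $L^1$ norm plus the total variation of $d'$ is at most $C\sum_k\omega_k^{-2}\ln\omega_k\le1$. Its inverse Fourier transform is therefore bounded in absolute value by $[2\pi(1+x^2)]^{-1}\le q_0(x)$. Hence $q$ is a bounded probability density. It satisfies (4.4) with $B=2$, and

$$c(1+|\omega|)^{-3}\le\tilde q(\omega)\le C(1+|\omega|)^{-2}.$$

The dip at $\omega_k$ contributes an amount of order $\omega_k^6$ to both $U$ and $V$. The remaining frequencies contribute $O(T^4)$ to $U(T)$ and $O(T^5)$ to $V(T)$.

If $\omega_{k+1}=2\omega_k$, then $U(T)\asymp V(T)\asymp T^6$, so that

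$$r_n(\alpha)\asymp n^{-\alpha/(\alpha+3)},\qquad r_n^*(\alpha)\asymp(\ln n/n)^{\alpha/(\alpha+3)}.$$

Adaptation without loss is impossible. Both rates are polynomially faster than the rate $n^{-2\alpha/(2\alpha+7)}$ obtained from (1.2).

If $\omega_{k+1}=\omega_k^2$, then $U(T)\asymp V(T)\asymp\omega_k^6$ for $\omega_k\le T\le\omega_k^{6/5}$. Along $n=\lceil\omega_k^{6+12\alpha/5}\rceil$ this gives

$$r_n(\alpha)\asymp\omega_k^{-12\alpha/5},\qquad r_n^*(\alpha)\asymp r_n(\alpha)\ln n.$$

The lower bounds of Theorem 3 are proved inside the classes $\mathscr D_\alpha(A_\alpha)$. Consequently, the factor $\ln n$ in Corollary 1(i) cannot be reduced.

## 6. Discussion

Under a known envelope, Theorem 1 separates adaptive deconvolution into two questions: the minimax risk at a known smoothness, and an extremal problem involving two densities. Adaptation has no further cost, whatever the error law. Since the constants do not depend on $q$, the theorem also applies when the error law varies with $n$.

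This generality has two limitations. First, the estimator (2.5) uses nearly minimax pilot estimators and optimal tests between convex sets. We make no claim about its computational cost, and we give no closed formula for $R_n(\alpha)$ for general $q$. Second, the envelope must be known and integrable. This is stronger than the condition $\sup_\theta|\theta|g(\theta)<\infty$ that Pensky and Vidakovic (1999) used for their finite series estimators.

Theorem 3 gives an explicit estimator and explicit rates on unrestricted Sobolev balls, for the error laws it covers. Whether a counterpart of Theorem 1 holds on unrestricted balls for every $q$ is not settled here.

## APPENDIX

We begin with two published results.

**LEMMA 1** [Birgé (1984), Le Cam (1986), Section 16.4]. *Let $\mathscr C$ and $\mathscr C'$ be convex sets of densities such that $\int(\sqrt p-\sqrt{p'})^2\ge t$ for all $p\in\mathscr C$ and $p'\in\mathscr C'$. There is a test between them, based on $n$ independent observations, whose error probabilities are all at most $e^{-nt/2}$.*

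**LEMMA 2** [Talagrand's inequality, as a consequence of Bousquet (2002)]. *Let $\mathscr F$ be a countable class of functions with $|f|\le b$ and $\operatorname{Var}f(X_1)\le\tau$. Put $Z=\sup_{f\in\mathscr F}n^{-1}\sum_i[f(X_i)-\mathbf Ef(X_i)]$. Then, for $x>0$,*

$$\mathbf P\big(Z>2\mathbf EZ+\sqrt{2\tau x/n}+8bx/(3n)\big)\le e^{-x}.$$

The next inequality is a form of reverse hypercontractivity [see Mossel, Oleszkiewicz and Sen (2013)]. The case we need has a short proof.

**LEMMA 3.** *Let $(X_i,Y_i)$, $i\le n$, be independent pairs. Suppose that the law of each pair dominates one half of the product of its marginals. Then, for bounded nonnegative functions $u$ and $v$ of the vectors $X$ and $Y$,*

$$\mathbf E[u^2(X)v^2(Y)]\ge[\mathbf Eu(X)]^2[\mathbf Ev(Y)]^2.$$

PROOF. Let $n=1$. The joint law is the average of the product law and another law $\mu$ with the same marginals. We may assume $\mathbf Eu=\mathbf Ev=1$. Let $a^2$ and $b^2$ be the two variances. Then $\mathbf E_\mu uv\ge1-ab$. Since $(uv)^2\ge2uv-1$,

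$$\mathbf E[u^2v^2]\ge\tfrac12(1+a^2)(1+b^2)+\tfrac12(1-2ab)\ge1.$$

For general $n$, condition on the last $n-1$ pairs and apply this inequality to the first pair. Then apply the induction hypothesis to the functions obtained by integrating $u$ and $v$ over their first arguments. □

**LEMMA 4.** *For $g\in\mathscr D$, $m\ge0$ and $x\ge1$, the estimator of Steps 1 and 2 satisfies*

$$\mathbf P_g\big(\|\hat f_{m,x}-P_mg\|>W_m(x)\big)\le6e^{-x},$$

*with $W_m$ given by* (2.4).

PROOF. The $Y_i$ form a sample from model (1.1) with density $\lambda g+(1-\lambda)g_0\in\mathscr D$. Call a candidate good if $\|z-P_mg\|\le e_m$, and let $v(Y)$ be the conditional probability of this event given $Y$. By the choice of $F_m$, $\mathbf Ev(Y)\ge1/2$.

The conditional law of $Y_i$ given $X_i$ dominates $(1-\lambda)p_0$. Since $\lambda M=1-\lambda$, the marginal density of $Y_i$ is at most $2(1-\lambda)p_0$. Thus Lemma 3 applies. Let $E$ be the event $\{\mathbf E[v(Y)\mid X]<e^{-x}\}$, where $X=(X_1,\dots,X_{n_1})$. Then

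$$e^{-x}\mathbf P(E)\ge\mathbf E[I_E\,v(Y)]\ge\mathbf E[I_E\,v^2(Y)]\ge\mathbf P(E)^2/4,$$

so $\mathbf P(E)\le4e^{-x}$. Given $X$, the candidates are independent. Outside $E$, the conditional probability that none is good is at most $(1-e^{-x})^N\le e^{-x}$.

Now condition on a list containing a good candidate $z$, so that $q*g\in\mathscr C(z)$. By the definition of $w_m$, every pair of sets tested in Step 2 satisfies Lemma 1 with $t=18x/n$. The observations used for testing are independent of the list. Since $n_1\ge n/3$ and $N\le e^{2x}$, the probability that $z$ loses a test is at most $Ne^{-3x}\le e^{-x}$.

If $z$ loses no test, every candidate that loses no test lies within $2e_m+w_m(18x/n)$ of $z$, and hence within $W_m(x)$ of $P_mg$. □

**LEMMA 5.** *Let $\chi^2(p,p')\le x/n$, and let $\mathbf E$ and $\mathbf E'$ refer to samples of size $n$ from $p$ and $p'$. For a statistic $Z$ with values in a Hilbert space, and points $z,z'$ of that space,*

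$$\|z-z'\|\le(\mathbf E\|Z-z\|^2)^{1/2}+(e^x\,\mathbf E'\|Z-z'\|^2)^{1/2}. \tag{A.1}$$

*Moreover, with $c>0$ depending only on $\alpha$ and $g_0$,*

$$\Omega_\alpha(bt)\le b\,\Omega_\alpha(t)\quad(b\ge1),\qquad c/n\le\Omega_\alpha(1/n)\le8R_n(\alpha). \tag{A.2}$$

PROOF. Under $\mathbf E'$, the likelihood ratio has second moment $(1+\chi^2(p,p'))^n\le e^x$. The triangle and Cauchy–Schwarz inequalities give (A.1).

For the first inequality in (A.2), replace $g$ by $g_0+b^{-1/2}(g-g_0)$. The last inequality follows from (A.1) with $x=1$, because $(1+\sqrt e)^2<8$.

Finally, let $h(\theta)=g_0(\theta)\cos(\omega\theta)$, with $\omega$ outside the spectrum of $g_0$. Then $h$ is band-limited, $\int h=0$, $|h|\le g_0$ and $|q*h|\le p_0$. For a small constant $c'$, the density $g_0+c'n^{-1/2}h$ is admissible in the definition of $\Omega_\alpha(1/n)$. □

The next lemma relates $v_m$ and $w_m$, which do not involve smoothness, to the quantities in (3.1).

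**LEMMA 6.** *There are $c,C>0$, depending only on $\alpha$, $M$ and $g_0$, such that for all $m\ge0$ and $t>0$:*

(a) $\min\{w_m^2(t),4^{-m\alpha}\}\le C\,\Omega_\alpha(t)$;

(b) *if $R_n(\alpha)\le c\,4^{-m\alpha}$, then $v_m^2\le CR_n(\alpha)$.*

PROOF. Fix an even Schwartz probability density $K$ with spectrum in some interval $[-b,b]$ and with $\tilde K\ge1/2$ on $[-4\pi/3,4\pi/3]$. A normalized and rescaled square of an even band-limited Schwartz function will do. Put $K_m=2^mK(2^m\cdot)$. We use three facts.

First, by (2.2), there is $M_1\ge1$ with $K_m*g\le M_1g_0$ for all $m\ge0$ and $g\in\mathscr D$. Second, there is a linear operator $\Pi_m$ of norm at most 2 with $\Pi_m(K_m*f)=P_mf$: restrict the Fourier transform to $[-T_m,T_m]$, divide by $\tilde K_m$, and apply $P_m$. Third, there is $c_1>0$ such that, for $h$ with spectrum in $[-2^mb,2^mb]$,

$$\int h=0,\quad |h|\le g_0,\quad\|h\|\le c_12^{-m\alpha}\quad\Longrightarrow\quad g_0+h\in\mathscr D_\alpha(A_\alpha). \tag{A.3}$$

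Indeed, $\|h\|_\alpha\le C2^{m\alpha}\|h\|$ for such $h$.

(a) Let $g,g'$ be admissible in the definition of $w_m(t)$, and put $h=K_m*(g-g')$. Then $|h|\le M_1g_0$ and $\|h\|\ge\|P_m(g-g')\|/2$. Convolution does not increase the Hellinger distance, and the densities $q*K_m*g$ and $q*K_m*g'$ are at most $M_1p_0$. Hence

$$\int(q*h)^2/p_0\le4M_1t.$$

With $\mu=\min\{1/(2M_1),\,c_12^{-m\alpha}/\|h\|\}$, the density $g_0+\mu h$ is admissible for $\Omega_\alpha(t)$. Thus $\Omega_\alpha(t)\ge\mu^2\|h\|^2$, which proves (a).

(b) Write $R=R_n(\alpha)$, which is positive by (A.2). Choose an estimator $G$ with MISE at most $2R$ on $\mathscr D_\alpha(A_\alpha)$. On that class its error is at most $\sqrt{20R}$ with probability at least $0.9$. We use $G$ to estimate $u=K_m*g$, for any $g\in\mathscr D$, by repeatedly halving the error.

Let $\mathscr B$ be the set of densities bounded by $M_1g_0$ with spectrum in $[-2^mb,2^mb]$. It is a bounded closed convex subset of $L^2$ containing $u$. Put

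$$\mu=\min\{1/M_1,1/144\},\qquad\mu_i=2^{-i}\mu,\qquad\eta=6\sqrt{20R}/\mu.$$

Start at an index $i\ge1$ for which $2^i\eta$ exceeds the diameter of $\mathscr B$, with any $u_i\in\mathscr B$. For the moment, allow an unlimited supply of observations.

Given $u_i\in\mathscr B$, we can simulate observations from model (1.1) with density

$$g_i=g_0+\mu_i(u-u_i).$$

With probability $\mu_i$, take an unused observation and add an independent variable with density $K_m$. Otherwise, draw from the known density $q*(g_0-\mu_iu_i)/(1-\mu_i)$.

Suppose that $\|u-u_i\|\le2^i\eta$. Then $\|g_i-g_0\|\le6\sqrt{20R}$. If $c$ is small enough, (A.3) gives $g_i\in\mathscr D_\alpha(A_\alpha)$. Apply $G$ to a simulated sample of size $n$ and form $u_i+\mu_i^{-1}(G-g_0)$. With conditional probability at least $0.9$, this estimate is within $d_i=2^i\eta/6$ of $u$.

Produce $3(i+2)$ conditionally independent estimates of this kind. By Hoeffding's inequality, more than half of them are within $d_i$ of $u$, except with probability at most $e^{-0.96(i+2)}\le2^{-i-2}$. Following Nemirovsky and Yudin (1983), select an estimate that is within $2d_i$ of more than half of the estimates, or the first estimate if there is none. Let $u_{i-1}$ be its projection onto $\mathscr B$. Outside the exceptional event,

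$$\|u_{i-1}-u\|\le3d_i=2^{i-1}\eta.$$

Continuing down to $i=1$, we obtain $\|u_0-u\|\le\eta$ with probability at least $3/4$.

The expected number of real observations used is at most

$$\sum_{i\ge1}3(i+2)\,n\mu2^{-i}=12\mu n\le n_1/4.$$

Therefore $n_1$ observations suffice with probability at least $3/4$. Return $\Pi_mu_0$ if they suffice, and zero otherwise. This estimator satisfies (2.3) with $r=2\eta$, so $v_m\le2\eta$. □

**LEMMA 7.** *In Step 3, suppose that $\|f_J-g\|\le2\delta_J$ and that, for some $j_0\ge0$,*

$$\mathbf P_g(\|f_j-g\|>2\delta_j)\le6e^{-x_j},\qquad j_0\le j<J. \tag{A.4}$$

*Then $\mathrm{MISE}_g(f_{\hat\jmath})\le C\delta_{j_0}^2$ with an absolute constant $C$.*

PROOF. We may assume $j_0\le J$. Let $j_0\le j\le J$. If $\|f_{j'}-g\|\le2\delta_{j'}$ for all $j'\ge j$, then $\hat\jmath\le j$, and so $\|f_{\hat\jmath}-g\|\le6\delta_j$. This fails with probability at most $\sum_{j'\ge j}6e^{-x_{j'}}\le e^{-2j}$, and it never fails for $j=J$. Hence

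$$\mathrm{MISE}_g(f_{\hat\jmath})\le36\delta_{j_0}^2+36\sum_{j\ge0}\delta_{j+1}^2e^{-2j}\le36\delta_{j_0}^2+C\rho.\qquad\square$$

**LEMMA 8.** *Suppose that $g_0\asymp(1+x^2)^{-1}$, that $\tilde q$ is locally Lipschitz, and that $|\tilde q|+|\tilde q'|\le1/\sigma_k$ almost everywhere on $[k-\frac12,k+\frac12]$ for $k\ge1$. Then, for $T\ge1$ and $t>0$,*

$$R_n(\alpha)\ge c\min\Big\{T^{-2\alpha},\frac1n\sum_{k\le T}\sigma_k^2\Big\},\qquad\Omega_\alpha(t)\ge c\min\Big\{T^{-2\alpha},\,t\max_{k\le T}\sigma_k^2\Big\},$$

*where $c>0$ does not depend on $n$, $t$ or $T$.*

PROOF. Take a real Schwartz function $\zeta$ with spectrum in $[-\frac12,\frac12]$ and $\|\zeta\|^2=2$. Then $|\zeta|\le C_2g_0$ for some $C_2$. The functions $h_k(x)=\zeta(x)\cos kx$, $k\ge1$, are orthonormal and have integral zero. Since $q$ charges some bounded interval, $p_0\ge c(1+x^2)^{-1}$. Plancherel's identity gives

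$$\int\frac{(q*h_k)^2}{p_0}\le C\int\big(|\tilde q\tilde h_k|^2+|(\tilde q\tilde h_k)'|^2\big)\le C\sigma_k^{-2}. \tag{A.5}$$

Let $S(x)=\sum_{k\le T}a_k\cos kx$. For a sufficiently small $c_2$, the conditions

$$\sum_ka_k^2\le c_2T^{-2\alpha},\qquad\sup|S|\le1/(2C_2) \tag{A.6}$$

imply that $g_0+\zeta S$ belongs to $\mathscr D_\alpha(A_\alpha)$ and is at least $g_0/2$. Taking a single nonzero coefficient, with $a_k^2=c_2\min\{T^{-2\alpha},t\sigma_k^2\}$, proves the bound on $\Omega_\alpha$.

For $R_n(\alpha)$ we use Assouad's argument on most of a hypercube. Choose $a_k\ge0$ with

$$a_k^2\le c_2\sigma_k^2/n,\qquad\sum_ka_k^2=c_2\min\Big\{T^{-2\alpha},n^{-1}\sum_{k\le T}\sigma_k^2\Big\},$$

and give the coefficients independent uniform signs. By Bernstein's derivative inequality, $\sup|S|$ is at most twice the maximum of $|S|$ over $7\lfloor T\rfloor$ equally spaced points of a period. Hoeffding's inequality shows that (A.6) fails with probability at most

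$$14T\exp\{-T^{2\alpha}/(32C_2^2c_2)\}.$$

For small $c_2$, this is at most $1/8$ for every $T\ge1$.

Thus, for each $k$, at least three quarters of the hypercube edges in direction $k$ have both endpoints satisfying (A.6). By (A.5), the two observation densities on such an edge have $\chi^2$ divergence at most $1/n$, if $c_2$ is small. By (A.1), the two mean squared errors of any estimator of $\langle g,h_k\rangle$ sum to at least $4a_k^2/(1+e)\ge a_k^2$. Averaging over the signs and applying Bessel's inequality gives $R_n(\alpha)\ge\frac38\sum_ka_k^2$. □

**PROOF OF THEOREM 1.** Write $R=R_n(\alpha)$, $\Lambda=\ln(e+R/\rho)$ and $\Psi=\Psi_n(\alpha,\rho)$.

(i) Let $g\in\mathscr D_\alpha(A)$ and $\bar A=A+\|g_0\|_\alpha$. Then $\|f_J-g\|\le D\le\delta_J$ and $\|g-g_0\|\le\bar A$. Whenever $m_j$ exists, (2.1) gives

$$\|f_j-g\|\le\|\hat f_{m_j,x_j}-P_{m_j}g\|+\bar A2^{-m_j\alpha}. \tag{A.7}$$

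We show that the inequality in (A.4) holds whenever $y=\delta_j^2/\Psi\ge y_0$, where $y_0>1$ is a large constant depending only on $\alpha$, $A$, $M$ and $g_0$.

If $\delta_j\ge\bar A$, it follows from (A.7) and Lemma 4, or from $f_j=g_0$ when $m_j$ does not exist. Otherwise, let $m$ be the least integer with $\bar A2^{-m\alpha}\le\delta_j$. Then $m\ge1$ and

$$4^{-m\alpha}\ge4^{-\alpha}\delta_j^2/\bar A^2. \tag{A.8}$$

Also $m\le n$, because $\delta_j^2\ge y_0/n\ge\bar A^24^{-n\alpha}$ for large $y_0$.

By (A.2), $\Psi/\rho\le1+(1+8\Lambda)R/\rho\le(1+8\Lambda)e^\Lambda$. Consequently,

$$x_j=2+\log_2y+\log_2(\Psi/\rho)\le C\Lambda(1+\ln y).$$

Another application of (A.2) yields

$$n^{-2}+R+\Omega_\alpha(18x_j/n)\le C(1+\ln y)\Psi=C\,\frac{1+\ln y}{y}\,\delta_j^2. \tag{A.9}$$

For large $y_0$, (A.8), (A.9) and Lemma 6 imply

$$v_m^2\le CR,\qquad w_m^2(18x_j/n)\le C\,\Omega_\alpha(18x_j/n).$$

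Increasing $y_0$ once more, we get $W_m(x_j)\le\delta_j$ from (A.9). Thus $m_j$ exists and $m_j\ge m$. The inequality in (A.4) now follows from (A.7) and Lemma 4.

Let $j_0$ be the first index with $\delta_{j_0}^2\ge y_0\Psi$. Since $\Psi\ge\rho$, we have $\delta_{j_0}^2\le4y_0\Psi$, and Lemma 7 proves (3.2). When $g=g_0$, the last term of (A.7) is absent, so Lemma 7 applies with $j_0=0$.

(ii) Let $S$ be the supremum in (3.3), so that $S\ge R$. Apply (A.1) with $x=\Lambda$ to $g_0$ and to any $g$ admissible for $\Omega_\alpha(\Lambda/n)$. This gives

$$\Omega_\alpha(\Lambda/n)\le2S+2C_*\rho e^\Lambda=2S+2C_*(e\rho+R).$$

Hence $\Psi\le(1+2eC_*)\rho+(3+2C_*)S$. □

**PROOF OF COROLLARY 1.** By (A.2), $R_n(\alpha)\ge c/n$ and

$$\Psi_n(\alpha,\rho)\le\rho+9R_n(\alpha)\ln\big(e+R_n(\alpha)/\rho\big).$$

Apply Theorem 1(i) first with $\rho=\max\{R_n(\alpha),1/n\}$ and then with $\rho=1/n$. Since $R_n(\alpha)\le M^2\|g_0\|^2$, this proves (i).

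For $\alpha\le\alpha_1$ we have $\mathscr D_{\alpha_1}(A_{\alpha_1})\subset\mathscr D_\alpha(A_{\alpha_1})$, so (i) gives $R_n(\alpha_1)=O(R_n(\alpha))$. The value of $\rho$ in (ii) therefore satisfies $\rho\asymp R_n(\alpha_1)$ and $\rho=O(R_n(\alpha))$. An estimator that is rate optimal on $\mathscr D_{\alpha_1}(A_{\alpha_1})$ has MISE $O(\rho)$ at $g_0$. By Theorem 1(ii), its maximal MISE on $\mathscr D_\alpha(A)$ is at least $c\Psi_n(\alpha,\rho)$. Together with (3.2), this proves (ii).

Finally, by (A.2), condition (3.4) is equivalent to $\Psi_n(\alpha,\rho)=O(R_n(\alpha))$ for all $\alpha\le\alpha_1$. This proves (iii). □

**PROOF OF THEOREM 2.** For a finitely supported unit vector $a$, put $u_a=\sum_ka_ku_{m,k}$. Plancherel's identity and the Cauchy–Schwarz inequality give

$$\|u_a\|^2\le U(T_m),\qquad\sup_xu_a^2(x)\le V(T_m).$$

The second bound implies $\sum_ku_{m,k}^2\le V(T_m)$. Since $\hat g_m$ is unbiased for $P_mg$,

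$$\mathbf E_g\|\hat g_m-P_mg\|^2\le V(T_m)/n. \tag{A.10}$$

Moreover, $p\le\|q\|_\infty$ and $\|p\|\le\|g\|\le\ln n$. Hence

$$\int u_a^2p\le\min\big\{\|q\|_\infty\|u_a\|^2,\ \|p\|\,\|u_a\|\sup|u_a|\big\}\le\tau(T_m).$$

Lemma 2, applied to a countable dense set of vectors $a$, shows that $\|\hat g_m-P_mg\|$ exceeds the quantity (4.2) with probability at most $e^{-x}$.

Fix $m\le n$, and let $j_0$ be the first index with

$$\delta_{j_0}\ge\|g-P_mg\|+W_m(x_J).$$

As $W_m(x_J)>\delta_0$, the number $\delta_{j_0}$ is at most twice the right side. For $j_0\le j<J$ we have $m_j\ge m$, so (A.4) holds. Also $\|f_J-g\|=\|g\|\le\delta_J$. Since $x_J\le C\ln n$, Lemma 7 gives (4.3).

Under (1.2), $V(T)\le CT^{2\gamma+1}$ and $\tau(T)\ln n\le CT^{2\gamma+1/2}\ln^2n$ for $T\ge1$. The last assertion follows from (2.1) on taking $2^m\asymp n^{1/(2\alpha+2\gamma+1)}$. □

**PROOF OF THEOREM 3.** The upper bounds in (i) follow from (2.1), (A.10) and Theorem 2.

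For the lower bounds, take $M=2$ and $g_0\asymp(1+x^2)^{-1}$. Replacing $g_0$ by $b^{-1}g_0(\cdot/b)$ with large $b$ makes any given Sobolev norm as small as we wish. We may therefore assume that $A_\alpha\le A$ and, in (ii), that $g_0\in\mathscr S_{\alpha'}(A')$.

By (4.4), $|\tilde q|$ varies by a factor of at most $e^B$ on each unit interval. Lemma 8 applies with $\sigma_k=c/|\tilde q(k)|$ and gives, for $T\ge1$,

$$R_n(\alpha)\ge c\min\{T^{-2\alpha},V(T)/n\},\qquad\Omega_\alpha(t)\ge c\min\{T^{-2\alpha},tU(T)\}. \tag{A.11}$$

For large $n$, define $t_n$ and $s_n$ by

$$t_n^{2\alpha}V(t_n)=n,\qquad s_n^{2\alpha}\big[V(s_n)+U(s_n)\ln n\big]=n.$$

Since $U$ and $V$ are continuous and nondecreasing, $r_n(\alpha)\asymp t_n^{-2\alpha}$ and $r_n^*(\alpha)\asymp s_n^{-2\alpha}$. Taking $T=t_n$ and $T=s_n$ in (A.11), we obtain

$$R_n(\alpha)\ge c\,r_n(\alpha),\qquad R_n(\alpha)+\Omega_\alpha(\ln n/n)\ge c\,r_n^*(\alpha). \tag{A.12}$$

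The first inequality completes the proof of (i).

(ii) The bounds $2T\le V(T)\le CT^{2\gamma+1}$ imply

$$r_n(\alpha)\ge cn^{-2\alpha/(2\alpha+1)},\qquad r_n(\alpha')\le Cn^{-2\alpha'/(2\alpha'+2\gamma+1)}.$$

Since $\alpha'>(2\gamma+1)\alpha$, we can choose $\beta$ with

$$\frac{2\alpha}{2\alpha+1}<\beta<\frac{2\alpha'}{2\alpha'+2\gamma+1}.$$

Put $\rho=n^{-\beta}$. For large $n$, the estimator has MISE at most $\rho$ at $g_0$. Also $\rho=o(R_n(\alpha))$ and $\ln(e+R_n(\alpha)/\rho)\ge c\ln n$. The assertion follows from Theorem 1(ii), (A.2) and (A.12).

(iii) By (i) and (ii), an estimator that is rate optimal on all Sobolev balls exists exactly when $r_n^*(\alpha)=O(r_n(\alpha))$ for every $\alpha$, and $\hat g_n^{(E)}$ is then one. The polynomial bounds on $V$ show that $\ln t_n\asymp\ln n$.

Suppose that (1.4) holds, with $C\ge1$. Taking $T=t_n/C$ in the definition of $r_n^*(\alpha)$ gives $r_n^*(\alpha)=O(t_n^{-2\alpha})$.

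Conversely, suppose that $r_n^*(\alpha)=O(r_n(\alpha))$ for some $\alpha$. Then $s_n\ge c_3t_n$ for some $c_3>0$ and all large $n$, whence

$$U(c_3t_n)\ln n\le ns_n^{-2\alpha}\le CV(t_n).$$

Given a large $T$, choose $n$ with $t_{n-1}<T/c_3\le t_n$. The definition of $t_n$ implies $t_n\le2^{1/(2\alpha)}t_{n-1}$. Therefore

$$U(T)\ln T\le CV\big(2^{1/(2\alpha)}T/c_3\big)$$

for all large $T$. Enlarging the constant gives (1.4) for all $T\ge2$. □

## REFERENCES

AHLSWEDE, R. and DUECK, G. (1976). Every bad code has a good subcode: a local converse to the coding theorem. *Z. Wahrsch. Verw. Gebiete* **34** 179–182.

BELOMESTNY, D. and GOLDENSHLUGER, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49** 615–649.

BIRGÉ, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* **3** 259–282.

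BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BUTUCEA, C. and TSYBAKOV, A. B. (2008). Sharp optimality in density deconvolution with dominating bias. I, II. *Theory Probab. Appl.* **52** 24–39, 237–249.

CAI, T. T. and LOW, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

CAVALIER, L. and GOLUBEV, YU. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Ann. Statist.* **34** 1653–1677.

CAVALIER, L., GOLUBEV, YU., LEPSKI, O. and TSYBAKOV, A. (2004). Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. *Theory Probab. Appl.* **48** 426–446.

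COMTE, F., ROZENHOLC, Y. and TAUPIN, M.-L. (2006). Penalized contrast estimator for adaptive density deconvolution. *Canad. J. Statist.* **34** 431–452.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

FAN, J. (1993). Adaptively local one-dimensional subproblems with application to a deconvolution problem. *Ann. Statist.* **21** 600–610.

FAN, J. and KOO, J.-Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory* **48** 734–747.

GOLDENSHLUGER, A. and KIM, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491.

HALL, P. and MEISTER, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.* **35** 1535–1558.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

LEPSKI, O. V. (1991). Asymptotically minimax adaptive estimation. I. *Theory Probab. Appl.* **36** 682–697.

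LEPSKI, O. V. and WILLER, T. (2017). Lower bounds in the convolution structure density model. *Bernoulli* **23** 884–926.

LEPSKI, O. V. and WILLER, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Statist.* **47** 233–287.

LIU, J., VAN HANDEL, R. and VERDÚ, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* **2** 103–163.

MOSSEL, E., OLESZKIEWICZ, K. and SEN, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* **23** 1062–1097.

NEMIROVSKY, A. S. and YUDIN, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

PENSKY, M. and VIDAKOVIC, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.* **27** 2033–2053.

TSYBAKOV, A. B. (2000). On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris Sér. I Math.* **330** 835–840.
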